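# The Context-Tree Weighting Method: Effective Depth and Starting Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much of its context tree the infinite-depth context-tree weighting method can use on a binary sequence of length $T$. For $D/\log T\to\infty$, truncating the tree at depth $D$ costs in the worst case $(\frac TD\log\frac TD-\frac D2)^+$ bits, to first order. There is a sharp threshold at $D=\sqrt{T\log T}$, beyond which the two coding distributions agree on every sequence up to an exponentially small relative error. Next we show that the worst-case cost of not knowing the past symbols is $(2+o(1))\sqrt T$ bits. Finally we prove that the largest change in codeword length caused by substituting, inserting, or deleting one source symbol is also $(2+o(1))\sqrt T$ bits.**

***Index Terms*—Context-tree weighting, individual sequences, sensitivity, starting redundancy, tree sources, universal source coding.**

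## I. Introduction

The context-tree weighting method of Willems, Shtarkov, and Tjalkens [13] mixes the coding distributions of all tree models of depth at most $D$. Willems [12] extended it in two ways. He removed the need for the symbols that precede the source sequence, at the price of one bit for each symbol whose context is missing. This *starting redundancy* is at most $D$. He then made $D$ infinite.

The second extension takes away the uniform guarantee that came with the first. For $D=\infty$ the mixture contains models for which all $T$ contexts are missing. How large can the starting redundancy really be? The answer depends on how deep the models that carry the mixture can be, and hence on what is gained by making the depth infinite.

We answer these questions for individual sequences, with exact leading constants. Section III deals with the depth and Section IV with the starting redundancy. In Section V we apply the same analysis to a change of one source symbol. The lower bounds are proved in the Appendix, and related work is discussed in Section VI.

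Sequences are binary and logarithms have base 2. We write $\Lambda\triangleq\log T$ and $u^+\triangleq\max(u,0)$. The length $T$ is assumed to be sufficiently large, and all asymptotic estimates are uniform in the source sequence.

## II. The Cost and the Gain of a Deep Node

### A. Weighting over Tree Models

Fix $x=x_1^T$. For a binary string $s$, let $l(s)$ be its length and $N(s)$ its number of occurrences in $x$. The counts of node $s$ are $a_s\triangleq N(s0)$, $b_s\triangleq N(s1)$, and $n_s\triangleq a_s+b_s$. The node is *occupied* if $n_s>0$. Its children $0s$ and $1s$ are each other's *siblings*. The root is the empty string $\lambda$. At any depth at most $T$ nodes are occupied.

The Krichevsky–Trofimov estimator [9] is defined by $P_e(0,0)=1$ and
$$P_e(a+1,b)=\frac{a+1/2}{a+b+1}P_e(a,b),\qquad P_e(a,b)=P_e(b,a).\tag{1}$$
Let
$$E(a,b)\triangleq a\log\frac{a+b}a+b\log\frac{a+b}b,$$
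where terms with coefficient zero vanish. This function is nondecreasing in each argument, concave, and superadditive. For $a+b\ge1$ we have (see [13])
$$E(a,b)\le-\log P_e(a,b)\le E(a,b)+\tfrac12\log(a+b)+1.\tag{2}$$
We abbreviate $E(s)\triangleq E(a_s,b_s)$ and $P_e(s)\triangleq P_e(a_s,b_s)$, and call $E(s)$ the *entropy* of the node. Note that $E(s)\ge E(0s)+E(1s)$.

A model $\mathcal S$ is a finite, proper, and complete suffix set. Its *nodes* are its leaves, i.e., its elements, and its internal nodes, i.e., the proper suffixes of the leaves. The context of $x_t$ is *missing* if $x_1^{t-1}$ is an internal node. Otherwise $x_t$ is counted in exactly one leaf. With $\Delta_{\mathcal S}$ the number of missing contexts, put
$$P(x|\mathcal S)\triangleq2^{-\Delta_{\mathcal S}}\prod_{s\in\mathcal S}P_e(s).\tag{3}$$

The weighted probabilities of [12] satisfy
$$W^s=\tfrac12P_e(s)+\tfrac12\kappa_sW^{0s}W^{1s},\tag{4}$$
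with $W^s=1$ for unoccupied $s$. Here $\kappa_s=1/2$ if $s$ has a *tail*, i.e., if $s=x_1^{t-1}$ for some $t\le T$, and $\kappa_s=1$ otherwise. For the infinite-depth method, the value at the root is
$$P_\infty(x)=\sum_{\mathcal S}\pi(\mathcal S)P(x|\mathcal S),\qquad\pi(\mathcal S)\triangleq2^{1-2|\mathcal S|}.\tag{5}$$
Indeed, $\pi$ is the law of the almost surely finite tree in which each node splits with probability $1/2$. The analogous sum over the subtrees at $s$ therefore satisfies (4). It equals $1$ for $n_s=0$ and $1/2$ for $n_s=1$, as in [12, Definition 2].

The depth-$D$ method sets $W^s=P_e(s)$ at depth $D$. Its coding distribution $P_D$ is obtained from (5) by truncating each model at depth $D$. We work with
$$L_D(x)\triangleq-\log P_D(x),\qquad D\le\infty,$$
which is within 2 bits of the length of the arithmetic codeword. We also need the quantity
$$Q(x)\triangleq\sum_{\mathcal S}\pi(\mathcal S)\prod_{s\in\mathcal S}P_e(s),\tag{6}$$
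in which missing contexts are free of charge. It is computed by (4) with all $\kappa_s=1$.

Each of the mixtures $P_\infty$, $P_D$, and $Q$ determines a *posterior* distribution on its models, proportional to their terms in the sum. We denote it by $\Pr$, and the corresponding weighted probabilities by $W^s$. Always $W^s\le1$.

### B. Two Inequalities

A path in the context tree costs one bit per node, plus the cost of the siblings along it. It can save little more than the entropy of the node where it starts.

*Lemma 1:* Let $r$ be a suffix of $s$. For each of the three mixtures,
$$\Pr\{s\text{ is a node of }\mathcal S\}\le2^{E(r)+\Lambda-(l(s)-l(r))}\prod_uW^u,\tag{7}$$
where $u$ runs over the siblings of the nodes on the path from $r$ to $s$, with $r$ excluded.

*Proof:* Given that $r$ is a node, each subtree at $r$ has probability proportional to its contribution to $W^r$. By (4), the subtrees that contain $s$ contribute at most $2^{-(l(s)-l(r))}\prod_uW^u$. By (2),
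$$W^r\ge\tfrac12P_e(r)\ge2^{-E(r)-\Lambda}.\tag{8}$$
Dividing gives (7). □

Our second observation is that the nodes of large entropy, at all depths together, have limited total entropy.

*Lemma 2:* We have $\sum_sE(s)\le T\Lambda$. Moreover, for $0<\theta\le T$,
$$\sum_{s:E(s)\ge\theta}E(s)\le T\log\frac{T\log(eT)}\theta.\tag{9}$$

*Proof:* Since $n_s\le N(s)$ and $n_\lambda=T$, for $i\le j$ we have
$$\sum_{t=i}^j\log\frac{n_{x_i^{t-1}}}{N(x_i^t)}\le\log\frac T{N(x_i^j)},\tag{10}$$
and all terms on the left are nonnegative.

Let $\mathcal B$ be the set of nodes with $\min(a_s,b_s)\ge K$, where $0<K\le T$. Then $\sum_{s\in\mathcal B}E(s)$ is the sum of the terms in (10) over all pairs $i\le t$ with $x_i^{t-1}\in\mathcal B$. For fixed $i$, take for $j$ the largest such $t$, if there is one. Then $N(x_i^j)\ge K$, so this $i$ contributes at most $\log(T/K)$. Hence
$$\sum_{s\in\mathcal B}E(s)\le T\log(T/K).$$
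The choice $K=1$ gives the first statement. The second follows with $K=\theta/\log(eT)$, because
$$E(s)\le\min(a_s,b_s)\log(eT).\tag{11}$$
□

For $\theta=T^{1/2-o(1)}$ the right side of (9) is $(\frac12+o(1))T\Lambda$. The factor $\frac12$ is needed for the constants below.

## III. Truncating the Infinite Context Tree

### A. A Depth That Is Always Sufficient

*Lemma 3:* Fix $0<\delta\le1$. For each of the three mixtures and every $s$ with $l(s)\ge(1+\delta)\sqrt{T\Lambda}$,
$$\Pr\{s\text{ is a node of }\mathcal S\}\le T2^{-\delta l(s)/4}.$$

*Proof:* Let $n=l(s)$ and let $r_d$ be the suffix of $s$ of length $d$. If $E(r_d)\le(1-\delta/4)n-d$ for some $d$, the statement follows from Lemma 1.

Otherwise the nodes $r_d$ with $d\le(1-\delta/2)n$ all have entropy at least $\delta\sqrt T/4$. The sum of their entropies is at least
$$\int_0^{(1-\delta/2)n}\big((1-\delta/4)n-u\big)\,du=\tfrac12(1-\delta/2)n^2\ge\tfrac12(1+\delta/2)T\Lambda.$$
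This contradicts (9). □

*Theorem 1:* Fix $0<\delta\le1$. For all sufficiently large $T$, all $D\ge(1+\delta)\sqrt{T\log T}$, and all $x\in\{0,1\}^T$,
$$|L_D(x)-L_\infty(x)|\le2^{-\delta D/5}.\tag{12}$$

*Proof:* Truncation does not change (3) for a model without occupied nodes at depth $D$. These models therefore make the same contribution to $P_D(x)$ and to $P_\infty(x)$. By Lemma 3, the other models account for a fraction at most $T^22^{-\delta D/4}$ of either mixture. □

### B. The Loss at Smaller Depths

The next theorem gives the price of a smaller depth. It shows in particular that the constant in Theorem 1 cannot be improved.

*Theorem 2:* If $D=D(T)$ satisfies $D/\log T\to\infty$, then
$$\max_{x\in\{0,1\}^T}\big(L_D(x)-L_\infty(x)\big)=\left(\frac TD\log\frac TD-\frac D2\right)^++o\!\left(\frac TD\log T\right).\tag{13}$$

Thus for $D\sim c\sqrt{T\log T}$ with $0<c<1$, the worst-case loss is asymptotic to $\frac{1-c^2}{2c}\sqrt{T\log T}$.

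*Proof:* The lower bound is proved in parts A and C of the Appendix. For the upper bound we may assume $D\le2\sqrt{T\Lambda}$, by Theorem 1.

Let $W_\infty^s$ and $W_D^s$ be the weighted probabilities of the two methods, and put $g(s)\triangleq\log(W_\infty^s/W_D^s)$. We must bound $g(\lambda)$, and may assume $g(\lambda)>1$. From (4) we get $g(s)\le(g(0s)+g(1s))^+$ for $l(s)<D$. Therefore
$$g(\lambda)\le\sum_{r:l(r)=d}g(r)^+,\qquad0\le d\le D.\tag{14}$$
Only occupied nodes contribute to this sum.

Let $l(r)=d$. A subtree at $r$ contributes equally before and after truncation unless it contains an occupied node of depth $D$. Such subtrees have total prior weight at most $T2^{-(D-d)}$. So $W_\infty^r\le W_D^r+T2^{-(D-d)}$, and (8) yields
$$g(r)\le\log\big(1+2^{E(r)-(D-d)+2\Lambda}\big).\tag{15}$$

Fix $0<\eta<1$ and let $d\le(1-\eta)D$. Call $r$ *large* if $E(r)\ge D-d-4\Lambda$. By (15), the other nodes together contribute at most 1 to (14), so there is at least one large node at depth $d$. A large node contributes at most $E(r)-(D-d-5\Lambda)$, where $D-d-5\Lambda>0$. Consequently
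$$\sum_{r\text{ large},\ l(r)=d}E(r)\ge g(\lambda)-1+D-d-5\Lambda.$$
Every large node has entropy at least $\eta D/2$. Summing over $d$ and applying (9), we find
$$(1-\eta)D\big(g(\lambda)-1-5\Lambda\big)+\tfrac12(1-\eta^2)D^2\le T\log\frac TD+O(T\log\Lambda).$$
It follows that
$$g(\lambda)\le\frac1{1-\eta}\cdot\frac TD\log\frac TD-\frac D2+o(T\Lambda/D).$$
Since $\eta$ is arbitrary, this proves the upper bound. □

## IV. The Starting Redundancy

### A. Counting the Tails

Lemma 3 limits the number of missing contexts in a probable model to about $\sqrt{T\Lambda}$. The true order is smaller, as the following informal example suggests.

*Example 1:* Let $x$ consist of $m$ copies of $0^k1$. A model containing the path to $0^k$ leaves the first $k$ symbols uncoded. The path saves about $m\log k$ bits. However, each sibling $10^j$ along it is occupied about $m$ times and costs about $\frac12\log m$ bits. So the path pays for itself only while $k$ is at most about $\sqrt{2T}$.

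We will show that many tails always force a periodic stretch, and that such a stretch always brings expensive siblings with it. In this subsection the mixture is $P_\infty$ or $Q$.

*Lemma 4:* Every occupied node satisfies $W^s\le3/\sqrt{n_s}$.

*Proof:* We use
$$P_e(a,b)\le P_e(a+b,0),\qquad P_e(n,0)=\binom{2n}n4^{-n}\le(n+1)^{-1/2}.$$
The models with $m$ internal nodes are counted by the Catalan numbers, and their total prior weight is $P_e(m,0)-P_e(m+1,0)$. Hence the subtrees at $s$ with at least $n_s/2$ internal nodes have weight at most $\sqrt{2/n_s}$.

In any other subtree at least $n_s/2$ symbols reach a leaf, because each internal node has at most one tail. The product of its estimators is then at most $\sqrt{2/n_s}$. Adding the two bounds completes the proof. □

*Definition 1:* Let $h\triangleq\lceil\sqrt T/\Lambda^3\rceil$. A node is *active* if its posterior probability of being internal is at least $T^{-3}$. It is *heavy* if its entropy is at least $h/2$.

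Suffixes of active nodes are active. By Lemma 3, active nodes are shorter than $2\sqrt{T\Lambda}$. If $r$ is a suffix of an active node $s$, Lemma 1 gives
$$E(r)\ge l(s)-l(r)+\sum_u\log\frac1{W^u}-4\Lambda.\tag{16}$$
In particular, $r$ is heavy if $l(s)-l(r)\ge h$. By (9),
$$\sum_{r\text{ heavy}}E(r)\le(\tfrac12+o(1))T\Lambda,\tag{17}$$
so there are at most $2h\Lambda^7$ heavy nodes.

Now let $y$ be any binary string, and put
$$\mathcal A\triangleq\{j:0\le j\le l(y),\ y_1^j\text{ is active}\}.$$

*Lemma 5:* Either $|\mathcal A|\le7h$, or there is an index $f\ge5h$ such that $y_{3h+1}^f$ has least period $q\le\Lambda^{12}$ and at most $7h$ elements of $\mathcal A$ lie outside $(4h,f]$.

*Proof:* Call an interval $(ih,(i+1)h]$ with $i\ge5$ *crowded* if it contains more than $h/\Lambda^4$ elements of $\mathcal A$. Only $O(\Lambda^{7/2})$ such intervals meet $\mathcal A$, so those that are not crowded together contain at most $h$ elements. If none is crowded, then $|\mathcal A|\le7h$.

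Otherwise take the last crowded interval and put $f=ih$. At most $7h$ elements lie outside $(4h,f]$. Among the $h$ depths in $((i-2)h,(i-1)h]$ there is one, say $d$, with at most $2\Lambda^7$ heavy nodes. For every $j\in\mathcal A$ in the crowded interval, the suffix of $y_1^j$ of length $d$ is heavy.

More than $h/(2\Lambda^{11})$ of these indices thus share the same suffix, and two of them satisfy $0<j'-j\le\Lambda^{12}$. Then $y_{j-d+1}^{j'}$ has period $j'-j$. It contains $y_{3h+1}^f$, since $j-d<3h$ and $j'>f$. □

In the second case of Lemma 5, extend $y_{3h+1}^f$ to a two-sided sequence $\omega$ of least period $q$, keeping the indices. For a phase $\phi$ modulo $q$, let
$$\omega(\phi,d)\triangleq\omega_{\phi-d+1}^{\phi},\qquad d\ge0.$$
These nodes form a path, which we call *spine* $\phi$. Since $q$ is the least period, different spines are disjoint at depths $d\ge q$. On spine $\phi$ we call $\omega_{\phi+1}$ the *continuing* symbol and its complement the *breaking* symbol.

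*Lemma 6:* Uniformly in $x$ and $y$, we have $|\mathcal A|\le(2+o(1))\sqrt T$.

*Proof:* Only the second case of Lemma 5 needs attention. For each phase $\phi$ that occurs in $\mathcal A\cap(4h,f]$, let $4h+d_\phi$ be the largest element of this set with phase $\phi$. Then
$$|\mathcal A|\le7h+\sum_\phi(d_\phi/q+1).\tag{18}$$
The node $\omega(\phi,d_\phi+h)$ is a suffix of an active node and is therefore active. Hence $\omega(\phi,d)$ is heavy for $d\le d_\phi$.

We first bound the cost of one period on a spine. Let $q\le d\le d_\phi$. By (11), the string $\omega(\phi,d)$ is followed in $x$ by the breaking symbol at least $K\triangleq h/(2\log(eT))$ times. Extend each such occurrence to the left as far as it stays on spine $\phi$, and let $i$ be the index where the extension starts. Different occurrences give different $i$, because the breaking symbol is at the first place where $x_ix_{i+1}\cdots$ ceases to have period $q$.

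Removing a multiple of $q$ symbols from the right of the extension leaves an occurrence of $\omega(\phi,d')$, with $d\le d'<d+q$, that starts at $i$ and is followed by a symbol. If $i>1$, this occurrence together with $x_{i-1}$ is counted in the sibling of $\omega(\phi,d'+1)$.

So one of the siblings at depths $d+1,\dots,d+q$ has count at least $(K-1)/q=T^{1/2-o(1)}$. By Lemma 4, this sibling $u$ satisfies
$$\log(1/W^u)\ge\gamma,\qquad\gamma=(\tfrac14-o(1))\Lambda,$$
where $\gamma$ can be chosen to depend on $T$ only.

Apply this to the periods starting at depths $d,d+q,\dots$ up to $d_\phi$. Inequality (16) with $s=\omega(\phi,d_\phi+h)$ gives
$$E(\omega(\phi,d))\ge\gamma(d_\phi-d)/q,\qquad q\le d\le d_\phi.$$
All these nodes are distinct and heavy. Summing and using (17), we obtain
$$\frac\gamma{2q}\sum_\phi\big((d_\phi-q)^+\big)^2\le(\tfrac12+o(1))T\Lambda.$$
There are at most $q$ phases, so the Cauchy–Schwarz inequality yields
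$$\sum_\phi(d_\phi-q)^+\le(2+o(1))q\sqrt T.$$
Substitution in (18) proves the lemma. □

### B. Coding With and Without the Past

Suppose that the encoder and the decoder know a past $z=\cdots x_{-1}x_0$. Then no context is missing, and each $x_t$, $1\le t\le T$, is counted in the leaf that is a suffix of $zx_1^{t-1}$. Weighting the products of estimators with $\pi$ gives a coding distribution $P_\infty(x|z)$. Put $L_\infty(x|z)\triangleq-\log P_\infty(x|z)$.

In [12] the cost of the unknown past appears as a term $\Delta_{\mathcal S}$ in an upper bound on the redundancy. We can now determine the actual worst-case difference between the two codes.

*Theorem 3:* The starting redundancy of the infinite-depth method satisfies
$$\sup_z\max_{x\in\{0,1\}^T}\big(L_\infty(x)-L_\infty(x|z)\big)=(2+o(1))\sqrt T.\tag{19}$$

*Proof:* Adding symbols to a leaf decreases its estimator. Hence $P_\infty(x|z)\le Q(x)$ for all $z$.

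Under the posterior of $Q$, the mean of $2^{-\Delta_{\mathcal S}}$ is $P_\infty(x)/Q(x)$. Jensen's inequality gives
$$\log\frac{Q(x)}{P_\infty(x)}\le\sum_{j=0}^{T-1}\Pr\{x_1^j\text{ is internal}\}\le|\mathcal A|+T^{-2},$$
where $\mathcal A$ is formed with $y=x$. Lemma 6 now yields the upper bound. The lower bound is proved in part D of the Appendix. □

## V. Changing a Single Source Symbol

Changing one symbol alters the context of every later symbol. Lemma 6 shows that at most about $2\sqrt T$ of these symbols move to another leaf. Each of them could cost $\log T$ bits there, but we will see that one bit per symbol suffices on average.

*Theorem 4:* Let the maximum be taken over all $x\in\{0,1\}^T$ and all $x'$ obtained from $x$ by one substitution, insertion, or deletion. Then
$$\max_{x,x'}|L_\infty(x')-L_\infty(x)|=(2+o(1))\sqrt T.\tag{20}$$
The same holds if only substitutions are allowed.

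*Proof:* The lower bound is proved in part D of the Appendix. By symmetry it remains to bound $L_\infty(x')-L_\infty(x)$ from above.

Write $x=\alpha\beta y$ and $x'=\alpha\beta'y$, where $\beta$ and $\beta'$ have length at most one. Primed counts refer to $x'$. Activity, the set $\mathcal A$, and node entropies refer to $x$ and the mixture $P_\infty(x)$.

Call a model *typical* if all its internal nodes that are substrings of $x'$ are active. There are at most $T^2$ such substrings, so the typical models have posterior probability at least $1/2$.

*1) Adjusting the model:* In the first case of Lemma 5, put $\mathcal S^*=\mathcal S$. In the second case, call a spine node of depth at least $q$ *safe* if at most a fraction $1/\Lambda$ of its symbols in $x'$ are breaking. Unoccupied nodes count as safe.

Every occurrence of $\omega(\phi,d+q)$ begins with $\omega(\phi,d)$ followed by the continuing symbol. So if $d\ge q$ and $\omega(\phi,d)$ is not safe, then
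$$n'_{\omega(\phi,d+q)}\le(1-1/\Lambda)\,n'_{\omega(\phi,d)}.$$
Since $(T+1)e^{-\Lambda}<1$, a safe node is reached within $\lceil\Lambda^2\rceil$ periods.

Form $\mathcal S^*$ from $\mathcal S$ by treating the spines in turn, splitting the leaf on each spine until that leaf is safe. This takes at most $\nu\triangleq q^2(\lceil\Lambda^2\rceil+1)$ splits. By (2) and superadditivity, each split decreases $\log(\pi(\mathcal S)P(x|\mathcal S))$ by at most $\Lambda+5$. Moreover, $\mathcal S$ can be recovered from $\mathcal S^*$ and the number of splits on each spine, so the map is at most $(\nu+1)^q$-to-one. As $q\le\Lambda^{12}$, we obtain in both cases
$$P_\infty(x')\ge2^{-\Lambda^{O(1)}}P_\infty(x)\min_{\mathcal S\text{ typical}}\frac{P(x'|\mathcal S^*)}{P(x|\mathcal S^*)}.\tag{21}$$

*2) The symbols that move:* Fix a typical $\mathcal S$. Call the symbol $y_{j+1}$ *exposed* if $y_1^j$ is internal in $\mathcal S^*$. The symbols of $\alpha$ and the unexposed symbols of $y$ are treated identically in $x$ and $x'$.

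Starting from the expression (3) for $P(x'|\mathcal S^*)$, remove $\beta'$ and the exposed symbols from the counts, leaving all other symbols where they are. The result is at least $P(x|\mathcal S^*)$. Define the *cost* of a removal as the logarithm of the factor by which it increases the expression. By (21) and Lemma 6, it suffices to show that the total cost is at most $|\mathcal A|+o(\sqrt T)$.

A symbol with missing context costs one bit. By (1), removing one of $N$ equal symbols from a leaf with count $n$ costs
$$\log\frac n{N-1/2}\le1+\log\frac nN\le\Lambda+2.\tag{22}$$
Any $O(h)$ symbols can therefore be removed last, at total cost $o(\sqrt T)$. This settles the first case of Lemma 5.

In the second case, all but $O(h)$ of the exposed symbols have $j\in\mathcal A$ and $4h<j<f$. We consider only these, and among them only those whose context in $x'$ is not missing. Extend the occurrence of $y_{3h+1}^f$ in $x'$ to the left as far as it agrees with $\omega$, and let $p$ be the index where the extension starts. For a symbol at instant $t$ in $x'$, let $x'_i\cdots x'_{t-1}$ be its leaf.

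*3) Leaves with $i\ge p$:* Such a leaf is one of the $q$ safe spine leaves, and the symbols to be removed from it are continuing. Suppose it holds $a$ continuing and $b$ breaking symbols, and that $k$ symbols are removed. By (2) and concavity, the cost is at most
$$E(a,b)-E(a-k,b)+\Lambda\le\frac kaE(a,b)+\Lambda\le k+\Lambda.$$
The last step uses $b\le(a+b)/\Lambda$. These symbols thus cost one bit each, plus at most $q\Lambda$ in total.

*4) Leaves with $i<p$:* Such a leaf has the suffix $u_t\triangleq x'_{p-1}\cdots x'_{t-1}$. The string $u_t$ does not have period $q$, whereas all its proper suffixes do. Hence no $u_t$ is a suffix of another. The subtrees at the nodes $u_t$ are therefore disjoint, and they contain no spine nodes.

Suppose that $p-i>T^{1/3}$. The parent of the leaf is off the spines, so it is internal in $\mathcal S$ and hence active. By (16), the nodes from $u_t$ to this parent have total entropy at least $T^{2/3}/3$. By Lemma 2 there are at most $3T^{1/3}\Lambda\le h$ such symbols, and we remove them last.

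The other symbols lie in distinct leaves, which still have their full counts from $x'$. By (22), the symbol at instant $t$ costs at most
$$1+\log\frac{n'_{x'_i\cdots x'_{t-1}}}{N'(x'_i\cdots x'_t)}.$$
For fixed $i$, the logarithmic terms sum to at most $\log(T+1)$, by (10) applied to $x'$. There are at most $T^{1/3}$ values of $i$.

Altogether the cost is at most $|\mathcal A|+o(\sqrt T)$, as required. □

## VI. Some Remarks

The coding distributions, the tails, and the bound $\Delta_{\mathcal S}$ are due to Willems [12]. The posterior on tree models is treated in detail by Kontoyiannis *et al.* [8]. Martín, Seroussi, and Weinberger [11] gave a linear-time two-pass code for tree sources without a depth bound.

The role of the depth has been studied mainly under probabilistic assumptions. Csiszár and Talata [3] proved consistency of context-tree estimators of depth $o(\log T)$. The closest earlier result to ours is that of Garivier [6], who showed that context-tree weighting has redundancy of order $\sqrt T\log T$ on renewal processes. His analysis balances the cost of a long path against its gain, as in Example 1. Theorems 1 and 2 hold for every sequence and identify the exact depth at which gains cease.

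Lagarde and Perifel [10] showed that prepending one bit can make a compressible sequence incompressible for the Ziv–Lempel incremental parsing method. Akagi, Funakoshi, and Inenaga [1] began a systematic study of such sensitivities. For LZ77 with an unbounded window, Blocki, Lee, and Yepes-Garcia [2] proved that one substitution changes the codeword length by $O(T^{2/3}\log T)$ bits, and that $\Omega(T^{2/3}\log^{1/3}T)$ can occur. Tight orders for several related measures appear in [5]. Theorem 4 shows that context-tree weighting has the smaller exponent $1/2$, although its contexts are unbounded too. The padding construction of [2] therefore makes its codeword length differentially private with $O(\sqrt T)$ expected extra bits, for fixed privacy parameters.

Lemma 2 is a stopped form of the chain rule for entropy [4]. It resembles the $O(T\log T)$ bound on the sum of irreducible longest-common-prefix values [7]. The step from overlapping occurrences to a period in Lemma 5 is standard in combinatorics on words.

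Our constants refer to the binary alphabet, the estimator (1), and the weights $\frac12$ in (4). The error terms decrease slowly, and we have not tried to optimize them for moderate $T$.

## Appendix
## Sequences That Achieve the Bounds

### A. Theorem 2 for $D\le\sqrt{T/\Lambda}$

Put $k=\lfloor\log(T/(D^2\Lambda))\rfloor$ and $w=\lceil D/\Lambda\rceil$. Concatenate the blocks $0^{D+w}1c$ for all $c\in\{0,1\}^k$, repeat the result periodically, and let $x$ be the first $T$ symbols. Each block has length $(1+o(1))D$, and the period is $p=O(T/(D\Lambda))$.

Consider the strings $s$ such that both $s0$ and $s1$ occur in the infinite periodic sequence. The number of these of length $d$ equals the increase in the number of distinct substrings from length $d$ to length $d+1$. So there are fewer than $p$ in total. They are closed under taking suffixes and form the internal nodes of a model whose leaves have entropy zero. By (2), (3), and (5),
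$$L_\infty(x)=O(p\Lambda)=O(T/D).$$

The complete periods of $x$ contain $M=(1-o(1))T/D$ blocks. Thus $E(0^D)\ge E(wM,M)\ge M\log w$. For each $0\le i<k$, the $2^i$ nodes $0^{D-1-i}1c_1^i$ have both counts at least $M2^{-i-1}$, so their total entropy is at least $M$. By (2) and superadditivity, every model of depth at most $D$ has $-\log P(x|\mathcal S)\ge\sum_{l(s)=D}E(s)$. Therefore
$$L_D(x)\ge M(\log w+k)\ge\frac TD\log\frac TD-o(T\Lambda/D).$$
This proves the lower bound in this range.

### B. Staircase Sequences

Fix an integer $J\ge2$. The asymptotic estimates below are for fixed $J$. Let
$$\sqrt{T/\Lambda}\le D\le\sqrt{T\Lambda},\qquad1\le q\le\lceil\Lambda^2\rceil,\qquad w=\lceil\sqrt T/\Lambda^5\rceil,$$
so that $qw=o(D)$. For $i=1,\dots,J$, define
$$v=01^{q-1},\qquad k_i=\lceil iD/(Jq)\rceil+w,\qquad B_i=v^{k_i}1,$$
and write $k=k_J$. Block $B_i$ has length $(i/J+o(1))D$. Let $x$ be the first $T$ symbols of
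$$B_J\,B_1^mB_2^m\cdots B_{J-1}^m\,B_JB_JB_J\cdots.$$
We will choose $m$ such that
$$\mu\triangleq T/D-m(J-1)/2$$
is at least a fixed positive fraction of $T/D$. Then all the shorter blocks are complete, and there are $\mu+o(T/D)$ complete copies of $B_J$. The number of blocks that start in $x$ is $M=O(T/D)$.

Let $s_d$ be the suffix of length $d$ of $\cdots vvv$. In a complete block $B_i$ with $iD/J\ge d$, the string $s_d$ is followed at least $w$ times by 0 and once by 1. For $d\le D$, the number of such blocks is at least $\mu-m+mJ(D-d)/D-o(T/D)$. Since $\log w=(\frac12-o(1))\Lambda$, it follows that
$$E(s_d)\ge\frac\Lambda2\left(\mu-m+mJ\frac{D-d}D\right)-o(T\Lambda/D),\qquad0\le d\le D.\tag{23}$$

Next consider the path from $s_d$ to $s_{kq}=v^k$. Its last node is followed only by 1. A node on the path can have a tail only if its depth is a multiple of $q$. The occupied siblings are of two kinds:

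- The nodes $01^i$ with $0\le i\le q-2$ are followed only by 1.
- The nodes $1^qv^j$, one per period, have count at most $M$. They are followed only by 0, unless $j$ is one of the $k_i$, in which case their entropy is at most $M$.

In (4), bound the weighted probability of $v^k$ and of each occupied sibling from below by $\frac12P_e$. Unoccupied siblings have weighted probability 1. With (2) this gives
$$-\log W_\infty^{s_d}\le kq-d+\lceil k-d/q\rceil\big(\tfrac12\log M+3\big)+JM+q\Lambda.\tag{24}$$

### C. Theorem 2 for $D\ge\sqrt{T/\Lambda}$

For $D\ge\sqrt{T\Lambda}$ the main term in (13) is zero. The maximum is nonnegative, because $P_D$ and $P_\infty$ are probability distributions.

For smaller $D$, take the staircase sequence with $q=\lceil\Lambda^2\rceil$ and $m=\lfloor2D/(J\Lambda)\rfloor$. Then $\mu\ge T/(JD)$. Since $D\le T\Lambda/D$, inequality (24) with $d=0$ gives
$$L_\infty(x)\le D+o(T\Lambda/D).$$
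Grouping the depth-$D$ models according to their leaf on the path $s_0,s_1,\dots$, we find
$$P_D(x)\le\sum_{d=0}^D2^{-d-E(s_d)}.$$
By (23), for every $d\le D$,
$$d+E(s_d)\ge\frac{T\Lambda}{2D}+\frac D2-\frac D{2J}-o(T\Lambda/D).$$
Hence
$$L_D(x)-L_\infty(x)\ge\frac{T\Lambda}{2D}-\frac D2-\frac D{2J}-o(T\Lambda/D).$$
In this range $\log(T/D)=(\frac12+o(1))\Lambda$. Since $J$ is arbitrary, the proof of Theorem 2 is complete.

### D. Theorems 3 and 4

Take the staircase sequence with
$$q=1,\qquad D=\lfloor2(1-1/J)\sqrt T\rfloor,\qquad m=\lfloor D/(2J)\rfloor.$$
Here $D$ is only a parameter of the sequence, and the mixture is $P_\infty(x)$. We have $s_d=0^d$, $k=D+w$, and $\mu-m\ge D/(4J)$. For $d\le D$, (23) and (24) give
$$E(0^d)\ge\frac\Lambda4(D-d)+\frac{D\Lambda}{8J}-o(D\Lambda),$$
$$-\log W_\infty^{0^d}\le\frac\Lambda4(D-d)+o(D\Lambda).$$
Thus
$$\Pr\{0^d\text{ is a leaf}\}\le P_e(0^d)/W_\infty^{0^d}\le2^{-D\Lambda/(9J)}.\tag{25}$$

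Put $R=\lceil\Lambda^2\rceil$. Call $j\in\{0,\dots,k\}$ *regular* if it is not one of the $k_i$. For regular $j$, the node $10^j$ is followed only by 0. With posterior probability $1-o(1)$, the model has these three properties:

1. The node $0^D$ is internal, by (25).
2. No node $0^R10^j$ with regular $j$ is internal, by Lemma 1 with $r=10^j$.
3. No substring of $x$ of length at least $2\sqrt{T\Lambda}$ is internal, by Lemma 3.

Fix such a model. We compare the coding of $x$ with two alternatives. The first is the coding of $x$ with past $z=\cdots0001$, for which we put $\rho=0$. The second is the coding of the sequence $x'$ obtained by changing $x_{R+1}$ from 0 to 1, for which we put $\rho=R+1$.

In either alternative, the context at an instant $t>\rho$ ends in $0^R1x_{\rho+1}^{t-1}$. The symbol at this instant keeps its leaf unless $x_{\rho+1}^{t-1}$ is internal.

For $t>k+1$, the string $x_{\rho+1}^{t-1}$ ends in $0^R10^j$ for some $j\le k$. By properties 2 and 3, it can be internal only if $j$ is not regular and $t=O(\sqrt{T\Lambda})$. There are $O(\sqrt\Lambda)$ such instants.

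Now consider the $D-O(R)$ instants with $\rho<t\le D+1$ for which $j=t-1-\rho$ is regular. By property 1, each costs one bit in $P(x|\mathcal S)$. In the alternative, its symbol 0 goes to a leaf $0^i10^j$ with $0\le i\le R$. Among the symbols that keep their leaf, this leaf holds no ones. It holds a zero from every complete copy of $B_J$ other than the first, and hence $\Omega(\sqrt T)$ zeros. By (1), adding the new zero costs $O(1/\sqrt T)$ bits.

Only $O(R+w)$ other symbols are affected. We add them last, at a cost of at most $\Lambda+2$ bits each, which is $o(\sqrt T)$ in total. So for this model, either alternative has probability at least $2^{D-o(\sqrt T)}P(x|\mathcal S)$. Summing over the models with properties 1–3, we obtain
$$L_\infty(x)-L_\infty(x|z)\ge D-o(\sqrt T),\qquad L_\infty(x)-L_\infty(x')\ge D-o(\sqrt T).$$
Since $J$ is arbitrary, this proves the lower bounds in Theorems 3 and 4.
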